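# Time-Inconsistent Downside-Risk Portfolio Selection with Moving Target: The Critical Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the moving-target portfolio problem of Jin and Yang, in its form without a mean constraint, for the downside losses $(x^-)^p$ in a Black–Scholes market. Every required return $\mu$ above the interest rate $r$ has a finite critical horizon $T^*$: an open-loop equilibrium exists if and only if $T<T^*$, and it is then unique. For $p\ge2$, which includes the semivariance, we prove this among all square-integrable adapted strategies with nonnegative wealth. For $1\le p<2$ we prove it among strategies that invest deterministic proportions of wealth. If $\theta\ne0$ is the market price of risk and $\eta=(\mu-r)/|\theta|^2$, then for every $p\ge1$
$$|\theta|^2T^*\sim C_p\,\eta^2e^{\pi/\sqrt{2\eta}}\qquad(\eta\downarrow0).$$

## 1 Introduction

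A criterion that refers to the investor's current wealth is usually time inconsistent, so one looks for an equilibrium between her successive selves. Hu, Jin and Zhou [6, 7] introduced open-loop equilibria for linear-quadratic problems and proved uniqueness for a scalar state with deterministic coefficients. Mean-variance problems with wealth-dependent risk aversion or targets are solved in [1, 4]. Beyond the quadratic case, Hamaguchi [3] solves a flow of forward-backward equations of the relevant kind on short horizons. Lü, Ma and Wang [13] obtain feedback equilibria on every horizon for uniformly elliptic problems with a compact control set and costs depending on the initial time. They note that their argument does not cover dependence on the initial state.

Jin and Yang [9] compare terminal wealth $X_T$, through a function $h$, with a target that grows from the current wealth $X_t$ at a required rate $\mu$. They also ask that the conditional mean meet the target, but for each $h$ they first treat the family of problems without that constraint. For $h(x)=x^2/2$ this family has an equilibrium for every horizon and every target rate [9, Theorem 3.5]. For $h(x)=x^-$, under a stronger notion of equilibrium, they exhibit the riskless strategy when $\mu\le r$ [9, Section 6.2].

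We determine how far these two results extend to the downside losses $h(x)=(x^-)^p/p$. We work with the unconstrained family, constant coefficients, and the notion of equilibrium in [9, Definition 2.1]. The results are as follows.

- For $p\ge1$ and $\mu>r$ there is a finite $T^*$ such that an equilibrium with deterministic proportions exists exactly when $T<T^*$ (Theorem 3.4).
- For $p\ge2$ there is no other equilibrium with nonnegative wealth, Markovian or not (Theorem 5.7). In particular, the existence theorem for the quadratic loss fails for the semivariance, however small the premium $\mu-r>0$ is.
- As $\eta\downarrow 0$, $|\theta|^2T^*\sim C_p\eta^2e^{\pi/\sqrt{2\eta}}$ (Theorem 4.1). Hence, in these classes and for large $T$, the condition $\mu\le r$ can be relaxed to a premium of about $\pi^2|\theta|^2/(2\log^2(|\theta|^2T))$ and no further (Corollary 4.2).

We make no claim about equilibria whose wealth can become negative.

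The closest work treats restricted classes of strategies. Reducing the search for deterministic proportions to an equation for two Gaussian parameters is a known method; see Liang, Wang and Xia [12], and [8] for an equation that is singular at maturity. The general existence theorem of [12] assumes a boundedness condition which our coefficient does not satisfy. Guan, Guo and Xia [2] find a sharp existence threshold for smooth ambiguity preferences within a class of affine strategies. We know of no earlier determination of the critical horizon for a downside loss.

Several tools are borrowed. Lebesgue differentiation is used for the necessary condition as in [7]. Contraction in a small BMO norm is familiar from [14], and control of a diagonal through the derivative in the parameter from [5]. The factor $e^{\pi/\sqrt{2\eta}}$ comes from slow passage through a Riccati equation, a mechanism well known in physics [10]. What allows us to treat arbitrary adapted strategies is an energy identity, Lemma 5.2.

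Section 2 sets up the problem. Section 3 treats deterministic proportions, and Section 4 computes the critical horizon. Section 5 treats all strategies with nonnegative wealth. Section 6 concludes.

## 2 Problem setting

### 2.1 Notation

Let $W$ be a $d$-dimensional Brownian motion with augmented filtration $(\mathcal F_t)$, and write $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$. We put $y_+=\max(y,0)$, $x^-=(-x)_+$ and $y_+^0=\mathbf 1_{y>0}$. The letters $C,c$ denote positive constants that may change from line to line. A *control* is a progressively measurable $\mathbb R^d$-valued process $u$ with $\mathbb E\int_0^T|u_s|^2ds<\infty$.

### 2.2 Motivation of the problem

Fix constants $r$, $\mu$, $p\ge1$ and $\theta\in\mathbb R^d\setminus\{0\}$. Wealth follows
$$dX_t=rX_t\,dt+e^{-\mu(T-t)}u_t\cdot(dW_t+\theta\,dt),\qquad X_0>0.$$
Thus $u$ is the exposure to $W$, compounded to time $T$ at rate $\mu$. The target at time $t$ is $Y_t=X_te^{\mu(T-t)}$, and the investor is charged only for falling short of it:
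$$J(t;u)=\mathbb E_t\,\phi(Y_t-Y_T),\qquad \phi(y)=y_+^p/p .$$
This is the family of [9, Section 2.4] with $h(x)=(x^-)^p/p$.

If $\mu\le r$, the control $u=0$ has zero cost at all times and is an equilibrium. We therefore assume $\eta=(\mu-r)/|\theta|^2>0$. Measuring time in units of $|\theta|^{-2}$, we may take $|\theta|=1$ in all proofs, and then
$$dY_t=-\eta Y_t\,dt+u_t\cdot(dW_t+\theta\,dt). \tag{2.1}$$
The theorems are stated in the original units.

### 2.3 Definition of equilibrium

A control is *solvent* if $Y_T\ge0$ a.s. It is *proportional* if $u_t=a(t)Y_t$ with a deterministic $a\in L^2(0,T;\mathbb R^d)$. Proportional controls are solvent.

Let $H_t=\exp(-\theta\cdot W_t-t/2)$. Since $\mathbb E\sup Y^2<\infty$,
$$e^{\eta t}H_tY_t\ \text{ is a martingale.} \tag{2.2}$$
Under a solvent control, $Y$ is therefore nonnegative and is absorbed at $0$ if it gets there. Also $\mathbb P(Y_T>0)>0$.

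**Definition 2.1.** Put $u^{t,\varepsilon,k}=u+k\mathbf 1_{[t,t+\varepsilon)}$. A solvent control $u$ is an *equilibrium* if, for every $t<T$, every $k\in L^2(\mathcal F_t;\mathbb R^d)$ and every sequence $\varepsilon_n\downarrow0$,
$$\liminf_n\ \varepsilon_n^{-1}\big(J(t;u^{t,\varepsilon_n,k})-J(t;u)\big)\ge0\quad\text{a.s.}$$

This is [9, Definition 2.1], with a lower limit as in [7]. The deviations need not be solvent. Uniqueness is understood up to $dt\otimes d\mathbb P$-null sets.

### 2.4 The first variation

The deviation adds $k\cdot G_\varepsilon$ to $Y_T$, where $G_\varepsilon=\int_t^{t+\varepsilon}e^{-\eta(T-s)}(dW_s+\theta\,ds)$. By convexity,
$$J(t;u^{t,\varepsilon,k})-J(t;u)=-k\cdot\mathbb E_t[\phi'(Y_t-Y_T)G_\varepsilon]+\mathcal R_\varepsilon,\qquad \mathcal R_\varepsilon\ge0. \tag{2.3}$$

**Lemma 2.2.** Let $u$ be a solvent equilibrium, and assume that $p\ge2$ or that $u$ is proportional. If $\varepsilon_n^{-1}\mathbb E_t[\phi'(Y_t-Y_T)G_{\varepsilon_n}]$ converges a.s. for some $\varepsilon_n\downarrow 0$, then the limit is zero.

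*Proof.* It suffices to show that $\mathcal R_\varepsilon\le C_t|k|^2\varepsilon$ for $|k|\le1$ and small $\varepsilon$, with $C_t$ finite and $\mathcal F_t$-measurable. The claim then follows from (2.3) by taking small rational $k$.

Write $y=Y_t$ and $\Delta=k\cdot G_\varepsilon$. For $p\ge2$ the Taylor remainder is at most $C(y+|\Delta|)^{p-2}\Delta^2$, which suffices.

Let $p<2$ and let $u$ be proportional. On $\{|\Delta|\ge cy\}$ the remainder is at most $(y+|\Delta|)^{p-1}|\Delta|\le C_y\Delta^2$. For smaller $\Delta$ there are two cases.

- If $a=0$ a.e. on $[t,T]$, then $y-Y_T=y(1-e^{-\eta(T-t)})>0$, and $\phi$ is smooth near this point.
- Otherwise, for small $\varepsilon$, the law of $Y_T$ given $\mathcal F_{t+\varepsilon}$ is lognormal with log-variance bounded below. Its density on $[y/2,\infty)$ is thus bounded by a constant depending only on $t$ and $y$. The measure $\phi''$ is locally finite and has a bounded density on $[y/4,\infty)$. Hence $\delta\mapsto\mathbb E_{t+\varepsilon}\phi'(y-Y_T-\delta)$ is uniformly Lipschitz for $|\delta|\le y/4$.

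In both cases the remainder, conditioned on $\mathcal F_{t+\varepsilon}$, is at most $C_t\Delta^2$. ∎

## 3 Loss function $(x^-)^p$, $p\ge1$, with proportional controls

### 3.1 Transformation of the problem

With $\mathcal N$ standard normal, put
$$f(x)=(1-e^x)_+^{p-1},\qquad F(\ell,v)=\mathbb Ef(\ell+\sqrt v\,\mathcal N).$$
Under a proportional control, $\log(Y_T/Y_t)$ is independent of $\mathcal F_t$ and Gaussian. Its mean and variance are
$$\ell_t=\int_t^T\big(-\eta+a\cdot\theta-\tfrac12|a|^2\big)ds,\qquad v_t=\int_t^T|a|^2ds.$$
Gaussian integration by parts gives
$$\mathbb E_t[\phi'(Y_t-Y_T)G_\varepsilon]=Y_t^{p-1}\int_t^{t+\varepsilon}e^{-\eta(T-s)}\big(\theta F(\ell_t,v_t)+a(s)F_\ell(\ell_t,v_t)\big)ds, \tag{3.1}$$
where the second term is absent if $v_t=0$. So we look for $a=\alpha\theta$ with $F+\alpha F_\ell=0$.

We rescale by $\ell=\eta L$ and $v=\eta^2w$. For $x>0$ let $g(x)=((1-e^{-\eta x})/\eta)^{p-1}$, and let $g=0$ elsewhere. The value $\eta=0$ is now allowed, with $g(x)=x_+^{p-1}$. Define
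$$\varphi(x)=e^{-(x+L)^2/2w},\qquad \Phi=\int g\varphi\,dx,\qquad B(L,w)=-\partial_L\log\Phi .$$
For $\eta>0$ we have $-F_\ell/F=B/\eta$. The function $B$ is smooth in $(L,w)\in\mathbb R\times(0,\infty)$ and jointly continuous in $(\eta,L,w)$.

**Lemma 3.1.** With $K=L/w$, we have $B>0$, $B>K$ and
$$B(B-K)\le p/w,\qquad 0\le B_L\le B(B-K).$$
In particular,
$$B\le K_++\sqrt{p/w},\qquad\text{and}\qquad B\le p/|L|\ \text{ if }L<0. \tag{3.2}$$
If $p\ge2$ and $\eta>0$, then also $\eta/B\le\exp\big(\eta(|L|+\sqrt{pw})\big)-1$.

*Proof.* Let $\nu$ be the probability measure $g\varphi\,dx/\Phi$, and let $\kappa>0$ be its mean. Differentiation gives $B=K+\kappa/w$. Integration by parts gives $B=\Phi^{-1}\int\varphi\,dg>0$, where $dg$ is the unit mass at $0$ if $p=1$.

Since $xg'\le(p-1)g$, another integration by parts yields $\int x(x+L)\,d\nu\le pw$. By Jensen's inequality $\kappa(\kappa+L)\le pw$. This is the bound $B(B-K)\le p/w$, and (3.2) follows.

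Let $\kappa'\ge0$ be the mean of the normalised measure $\varphi\,dg$. Differentiating $B=\Phi^{-1}\int\varphi\,dg$ gives $B_L=B(\kappa-\kappa')/w$. We have $\kappa'\le\kappa$, because $g'/g$ is decreasing for $p>1$ and $\kappa'=0$ for $p=1$. This proves the bounds on $B_L$.

Finally, for $p\ge2$, Jensen's inequality gives
$$B=(p-1)\int\frac{\eta}{e^{\eta x}-1}\,d\nu\ge\frac{\eta}{e^{\eta\kappa}-1},$$
and $\kappa=wB-L\le|L|+\sqrt{pw}$ by (3.2). ∎

### 3.2 Details of finding a potential equilibrium

With $w$ as the independent variable, the condition $F+\alpha F_\ell=0$ leads to the scalar equation
$$\dot L=B(L,w)-B(L,w)^2-\eta/2,\qquad L(0+)=0. \tag{3.3}$$
From now on $B$ is evaluated along the solution.

**Lemma 3.2.** For each $\eta\ge0$, equation (3.3) has a solution on $(0,\infty)$, and it is unique on every interval $(0,w)$. It satisfies
$$-(3p^2w)^{1/3}-\eta w/2\le L(w)\le w/4,\qquad \int_0^wB^2\le w-2L(w). \tag{3.4}$$
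The solution depends continuously on $\eta\geq 0$, locally uniformly in $w$.

*Proof.* The right side of (3.3) is at most $1/4$. For $L<0$ it is at least $-p^2/L^2-\eta/2$, by (3.2). Suppose $L(w')=0$ and $L<0$ on an interval starting at $w'$. There the function $y=-L-\eta(w-w')/2$ satisfies $\frac{d}{dw}y_+^3\le3p^2$.

The bounds on $L$ in (3.4) therefore hold for any solution of (3.3). They also hold for the solution started from $L(1/n)=0$, which is thus global. The Arzelà–Ascoli theorem gives a solution of (3.3) as $n\to\infty$.

By Lemma 3.1,
$$\partial_L(B-B^2)=(1-2B)B_L\le\tfrac12\big(\tfrac12+|L|/w\big).$$
Between two solutions this is at most $C(1+w^{-2/3})$, which is integrable at $0$. Gronwall's inequality gives uniqueness. Compactness and uniqueness give continuity in $\eta$. The last bound in (3.4) follows from $\dot L\le(1-B^2)/2$. ∎

For $\eta>0$, define
$$\tau(w)=\int_0^wB^2,\qquad \tau^*=\tau^*_p(\eta)=\int_0^\infty B^2 .$$
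As functions of $\tau\in(0,\tau^*)$, put $\ell=\eta L$, $v=\eta^2w$ and $\alpha=\eta/B$. Then
$$\ell'=-\eta+\alpha-\alpha^2/2,\qquad v'=\alpha^2,\qquad F(\ell,v)+\alpha F_\ell(\ell,v)=0, \tag{3.5}$$
with $\ell(0)=v(0)=0$.

**Proposition 3.3.** The number $\tau^*$ is finite for $\eta>0$, and it is bounded on $\eta\geq\eta_0$ for every $\eta_0>0$. As $\tau\uparrow\tau^*$, we have $\alpha\to\infty$, $\ell\to-\infty$ and $\ell/\sqrt v\to-\infty$. If $p\ge2$, then as $\tau\downarrow0$,
$$\alpha\asymp\tau,\qquad v\asymp\tau^3,\qquad \ell=-\eta\tau+O(\tau^2). \tag{3.6}$$

*Proof.* Let $w\ge16p/\eta^2$, so that $\sqrt{p/w}\le\eta/4$. By (3.2), $w\dot K=\dot L-K\le-\eta/4$ when $K\ge0$, and $\dot L\le-\eta/4$ when $L\le0$. Since $K\le1/4$, there is a point $w_1\in[16p\eta^{-2},16p\eta^{-2}e^{1/\eta}]$ with $L(w_1)\le0$.

For any $w_1\ge16p/\eta^2$ with $L(w_1)\le0$, we get $L(w)\le-\eta(w-w_1)/4$ for $w\ge w_1$. Using the first bound of (3.2) on $[w_1,2w_1]$ and the second beyond it,
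$$\int_{w_1}^\infty B^2\le p\log2+\frac{16p^2}{\eta^2w_1}\le2p. \tag{3.7}$$
Together with (3.4), this proves the assertions about $\tau^*$ and about $\tau\uparrow\tau^*$.

Let $p\ge2$. For small $\tau$, Lemma 3.1 gives $\alpha\le C(|\ell|+\sqrt v)\to0$. Hence $\ell\sim-\eta\tau$ and $v'\le C(\tau^2+v)$. It follows that $v\le C\tau^3$ and $\alpha\le C\tau$. By (3.2), $\alpha\ge|\ell|/p\geq c\tau$, and (3.6) follows. ∎

### 3.3 Conditions for obtaining an equilibrium

**Theorem 3.4.** Let $p\ge1$ and $\mu>r$. A proportional equilibrium exists if and only if $T<T^*:=\tau^*_p(\eta)/|\theta|^2$. It is then unique among proportional controls, and it is given by
$$u_t^*=\alpha\big(|\theta|^2(T-t)\big)\,\theta\,Y_t. \tag{3.8}$$

*Proof.* Let $T<\tau^*$. The function $a(t)=\alpha(T-t)\theta$ is square integrable, and it is continuous on $[0,T)$. By (3.5), the expression (3.1) is $o(\varepsilon)$ for every $t<T$. So $u^*$ is an equilibrium by (2.3).

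Conversely, let $u=aY$ be a proportional equilibrium. Apply Lemma 2.2 and (3.1) at the Lebesgue points of $a$. The case $v_t=0$ is excluded, because then $F(\ell_t,0)=f(-\eta(T-t))>0$. Thus $v_t>0$ for all $t<T$, and $a(t)=-\theta\,(F/F_\ell)(\ell_t,v_t)$ a.e.

Consequently $\ell_t/\eta$, as a function of $w=v_t/\eta^2$, solves (3.3), and $T-t=\tau(v_t/\eta^2)$. Lemma 3.2 identifies $a$. Since $v_0<\infty$, we have $T<\tau^*$. ∎

## 4 The critical horizon for a target close to the interest rate

**Theorem 4.1.** For each $p\ge1$ there is $C_p\in(0,\infty)$ such that
$$\tau_p^*(\eta)\sim C_p\,\eta^2e^{\pi/\sqrt{2\eta}}\qquad(\eta\downarrow0).$$
In terms of the solution $L_0$ of (3.3) with $\eta=0$, we have $C_p=\frac12\lim_{w\to\infty}w\,e^{-w/L_0(w)}$.

*Proof.* **Step 1: $L_0(w_0)>0$ for some $w_0\ge16p$.** Suppose instead that $L_0\le0$ on $[16p,\infty)$. There $B\le1/4$ by (3.2), so $\dot L_0\ge B/2>0$, and $L_0$ is bounded. For $\eta=0$, scaling gives
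$$B(L_0,w)=w^{-1/2}B(L_0/\sqrt w,1)\ge cw^{-1/2}.$$
Hence $L_0\to\infty$, a contradiction. By Lemma 3.2, $K(w_0)\ge c>0$ for all small $\eta\ge0$.

**Step 2: a Riccati equation.** Put $\omega=\sqrt{\eta/2}$. Let $w_1\le\infty$ be the first zero of $K$ after $w_0$. On $[w_0,w_1)$ we have $0<K\le1/4$ and $K<B\le K+\sqrt{p/w}\le1/2$. Therefore
$$w\dot K=-(K^2+\omega^2)+\mathcal E,\qquad 0\le\mathcal E:=(B-K)(1-B-K)\le\sqrt{p/w}.$$
Define
$$\Theta(w)=\int_{K(w)}^\infty\frac{dk}{k^2+\omega^2},\qquad S_\eta(w)=\log w-\Theta(w).$$
Then $w\dot S_\eta=\mathcal E/(K^2+\omega^2)\ge0$. In particular $\Theta\le\log w+C$, uniformly in small $\eta$.

For $\omega>0$ we have $\sin(\omega\Theta)=\omega/\sqrt{K^2+\omega^2}$, and for $\omega=0$ we have $\Theta=1/K$. In both cases $(K^2+\omega^2)^{-1}\le\Theta^2$. Thus
$$0\le\dot S_\eta\le\sqrt p\,w^{-3/2}(\log w+C)^2\qquad\text{on }[w_0,w_1). \tag{4.1}$$

For $\eta=0$, the bound on $\Theta$ shows that $w_1=\infty$, and (4.1) shows that $s_p=\lim_{w\to\infty}S_0(w)$ is finite. For $\eta>0$, $w_1$ is finite by Proposition 3.3, and $\Theta(w_1)=\pi/(2\omega)$. Hence $w_1\to\infty$ as $\eta\downarrow0$.

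For fixed $w$, Lemma 3.2 gives $S_\eta(w)\to S_0(w)$. The bound (4.1) is integrable and uniform in $\eta$. It follows that $S_\eta(yw_1)\to s_p$ for every $y\in(0,1]$. Taking $y=1$,
$$w_1\sim e^{s_p}e^{\pi/(2\omega)}. \tag{4.2}$$

**Step 3: return to calendar time.** Let $w=yw_1\in[w_0,w_1]$ and $\lambda=\log(1/y)$. Then
$$\arctan(K(w)/\omega)=\omega\big(\Theta(w_1)-\Theta(w)\big)=\omega\big(\lambda-S_\eta(w_1)+S_\eta(w)\big)\le\omega\lambda .$$
So $K(yw_1)/\omega^2\to\lambda$ for fixed $y\in(0,1)$. If $\omega\lambda\le1$, then $K\le2\omega^2\lambda$. Otherwise $K\le1/4\le\omega^2\lambda^2$. Dominated convergence gives
$$\int_{w_0}^{w_1}K^2\,dw\sim\omega^4w_1\int_0^1\log^2y\,dy=\tfrac12\eta^2w_1 .$$

The other contributions to $\tau^*$ are negligible in comparison. Indeed, $\int_{w_0}^{w_1}(B-K)^2\le p\log w_1$. The integral $\int_0^{w_0}B^2$ is bounded by (3.4). The integral $\int_{w_1}^\infty B^2$ is at most $2p$ by (3.7), which applies in view of (4.2). Hence $\tau^*\sim\eta^2w_1/2$, and (4.2) completes the proof. ∎

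**Corollary 4.2.** Fix $p\ge1$ and $0<\epsilon<1$, and let
$$\rho(T)=\frac{\pi^2|\theta|^2}{2\log^2(|\theta|^2T)}.$$
For all large $T$, a proportional equilibrium exists if $\mu-r\le(1-\epsilon)\rho(T)$, and none exists if $\mu-r\ge(1+\epsilon)\rho(T)$.

*Proof.* The case $\mu\le r$ is covered by $u=0$. Otherwise apply Theorem 3.4. For small $\eta$ use $\log\tau^*\sim\pi/\sqrt{2\eta}$. For the remaining $\eta$ use the uniform bound in Proposition 3.3. ∎

## 5 Loss function $(x^-)^p$, $p\ge2$, with arbitrary solvent controls

In this section $p\ge2$, and $u$ is any solvent equilibrium. On $\{Y_t>0\}$ put
$$x_t=\log Y_t,\qquad a_t=u_t/Y_t,\qquad R_t=Y_T/Y_t .$$
After absorption at zero we set $a=0$.

We use the energy inequality (see [11, Section 2.1]). Suppose that $\psi\ge0$ is progressively measurable and that $\mathbb E_\sigma\int_\sigma^T\psi\le C_0$ for all stopping times $\sigma\in[t,T]$. Then
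$$\mathbb E_\sigma\Big(\int_\sigma^T\psi\Big)^j\le j!\,C_0^j\qquad(j=1,2,\dots). \tag{5.1}$$
By path continuity of Brownian martingales, it is enough to check the hypothesis at deterministic times.

### 5.1 A necessary condition and an energy identity

The function $f$ is bounded and Lipschitz. With $f(-\infty)=1$, the map $z\mapsto f(x_T-z)$ is therefore a bounded random element of the Hilbert space $\mathcal H=H^1(\mathbb R,e^{-|z|}dz)$. Martingale representation in $\mathcal H$ gives
$$M_t(z):=\mathbb E_tf(x_T-z)=M_0(z)+\int_0^tZ_s(z)\cdot dW_s,\qquad \mathbb E\int_0^T\|Z_s\|_{\mathcal H}^2\,ds<\infty .$$
Elements $\psi$ of $\mathcal H$ are continuous and satisfy $|\psi(z)|\le Ce^{|z|/2}\|\psi\|_{\mathcal H}$.

**Lemma 5.1.** For a.e. $(t,\omega)$ with $Y_t>0$, we have $Z_t(x_t)+\theta M_t(x_t)=0$.

*Proof.* Put $\Lambda=Z+\theta M$. On $\{Y_t>0\}$,
$$\mathbb E_t[\phi'(Y_t-Y_T)G_\varepsilon]=Y_t^{p-1}\,\mathbb E_t\int_t^{t+\varepsilon}e^{-\eta(T-s)}\Lambda_s(x_t)\,ds .$$
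Almost every $t$ is a Lebesgue point of $s\mapsto\Lambda_s\in L^1(\Omega;\mathcal H^d)$. For such $t$, the right side divided by $\varepsilon$ converges a.s. along a sequence to $Y_t^{p-1}e^{-\eta(T-t)}\Lambda_t(x_t)$. Apply Lemma 2.2. ∎

For $R\ge0$ define $\gamma(R)=\int_0^1y\,(1-R/y)_+^{p-1}dy$. This function is convex and nonincreasing, and
$$(1-R)_+^p/p\le\gamma(R)\le\tfrac12(1-R)_+^{p-1}. \tag{5.2}$$
The second inequality is strict for $0<R<1$. Put
$$m_t=\mathbb E_t(1-R_t)_+^{p-1},\qquad n_t=\mathbb E_t\gamma(R_t),\qquad V_t=Y_t^2n_t,$$
$$D_t=\mathbb E_t\big[(1-R_t)^{p-2}(1+(p-2)R_t);\,R_t<1\big].$$
All four are set to zero after absorption. Note that $m\le D\le p-1$ and $V_T=0$.

**Lemma 5.2.** The process $V_t-\int_0^t\big(\tfrac12D_s|u_s|^2-\eta m_sY_s^2\big)ds$ is a continuous martingale.

*Proof.* We have $V_t=\int_{-\infty}^{x_t}e^{2z}M_t(z)\,dz$, and
$$dx_t=\big(-\eta+a_t\cdot\theta-\tfrac12|a_t|^2\big)dt+a_t\cdot dW_t.$$
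Stop when $x$ leaves a bounded interval. Let $M^\epsilon$ and $Z^\epsilon$ be the convolutions in $z$ with a smooth probability density supported in $[0,\epsilon]$. By the Itô–Wentzell formula, $\int_{-\infty}^{x_t}e^{2z}M_t^\epsilon(z)\,dz$ has drift
$$Y_t^2\Big(-\eta M_t^\epsilon+\tfrac12(M_t^\epsilon+\partial_zM_t^\epsilon)|a_t|^2+a_t\cdot(Z_t^\epsilon+\theta M_t^\epsilon)\Big)(x_t).$$

Let $\epsilon\downarrow0$. The values $M_t^\epsilon(x_t)$ and $\partial_zM_t^\epsilon(x_t)$ converge boundedly to $m_t$ and to the left derivative
$$(p-1)\,\mathbb E_t[R_t(1-R_t)^{p-2};R_t<1].$$
These two limits add up to $D_t$. The last term of the drift tends to zero by Lemma 5.1, and it is dominated by $C|a_t|(1+\|Z_t\|_{\mathcal H})$. The stochastic integrals converge in $L^2$ by the same bounds.

The stated process is thus a martingale up to each exit time. Since $0\le V\le Y^2/2$, it is continuous and dominated by an integrable random variable. It is constant after absorption. Hence it is a martingale on $[0,T]$. ∎

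For deterministic $C^1$ functions $A,\Gamma$, Lemma 5.2 and (2.1) show that $U=AV-\Gamma Y^2$ is a martingale plus the integral of
$$\big(\tfrac12AD-\Gamma\big)|u|^2-2\Gamma Y\,u\cdot\theta+\big(A'n-\eta Am-\Gamma'+2\eta\Gamma\big)Y^2. \tag{5.3}$$

### 5.2 A priori bounds

**Lemma 5.3.** Let $\epsilon$ and $t_1-t_0$ be small enough, depending on $\eta$. Suppose that
$$\mathbb E_\sigma\int_\sigma^{t_1}|u|^2\le\epsilon Y_\sigma^2$$
for all stopping times $\sigma\in[t_0,t_1]$. Then, on $\{Y_{t_0}>0\}$, the process $Y$ stays positive on $[t_0,t_1]$, and $\mathbb E_\sigma\int_\sigma^{t_1}|a|^2\le8\epsilon$.

*Proof.* We have
$$e^{\eta(s-\sigma)}Y_s-Y_\sigma=\int_\sigma^se^{\eta(s'-\sigma)}u_{s'}\cdot(dW_{s'}+\theta\,ds').$$
If $Y$ falls to $Y_\sigma/2$ by time $t_1$, the left side falls below $-Y_\sigma/4$. By Doob's inequality this has conditional probability at most $C\epsilon\le1/2$.

So $j$ successive halvings have probability at most $2^{-j}$, and zero is not reached. From any stopping time until the next halving, the conditional expectation of $\int|a|^2$ is at most $4\epsilon$. Summing over $j$ gives the bound. ∎

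Call $u$ *linear from $t_1$* if $t_1>T-\tau^*$ and $u_s=\alpha(T-s)\theta Y_s$ a.e. on $[t_1,T]$. This always holds for $t_1=T$.

**Lemma 5.4.** Let $u$ be linear from $t_1>0$, and let $t_0=t_1-\delta$ with $\delta$ small. On $\{Y_{t_0}>0\}$ the process $Y$ stays positive up to $T$, and the following bounds hold with $C$ independent of $\delta$.

1. If $t_1=T$, then $\mathbb E_t\int_t^T|a|^2\le C(T-t)^3$ for $t\in[t_0,T]$.
2. If $t_1<T$, then $\mathbb E_t\int_t^{t_1}|a|^2\le C\sqrt\delta$ for $t\in[t_0,t_1]$.

*Proof.* **Case $t_1=T$.** Write $\tau=T-t$, where $t$ may also be a stopping time. By (2.2), on $\{Y_t>0\}$,
$$\mathbb E_t\big[(H_T/H_t)(1-R_t)_+\big]\ge1-e^{-\eta\tau}. \tag{5.4}$$
Apply Hölder's inequality with the exponents $p$ and $p-\frac12$. With (5.2), this gives for small $\tau$
$$pn_t\ge(\eta\tau)^p(1-C\tau),\qquad D_t\ge m_t\ge\mathbb E_t(1-R_t)_+^{p-1/2}\ge c\tau^{p-1/2}. \tag{5.5}$$

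Take $A=\tau^{1-p}$ and $\Gamma=\eta^p\tau/p+\tau^2$. Young's inequality and (5.2) give
$$\eta\tau m\le(p-1)n+(\eta\tau)^p/p.$$
The coefficient of $Y^2$ in (5.3) is therefore at least $2\tau$. Moreover,
$$2\Gamma Y|u|\le2\tau Y^2+\frac{\Gamma^2}{2\tau}|u|^2 .$$
Here $\Gamma+\Gamma^2/(2\tau)=O(\tau)$, while $AD\ge c\tau^{1/2}$ by (5.5). So (5.3) is at least $\frac14AD|u|^2$ for small $\tau$.

Next we examine $U$ at $T$. By (5.2), $m\le(pn)^{1-1/p}$. Lemma 5.2 and Hölder's inequality then give
$$\mathbb EV_t\le\eta\int_t^T\mathbb E[m_sY_s^2]\,ds\le C\int_t^T(\mathbb EV_s)^{1-1/p}ds .$$
Taking suprema yields $\mathbb EV_t\le C\tau^p$. Thus $U_t\to0$ in $L^1$ as $t\uparrow T$. For stopping times $\sigma\geq t_0$, on $\{\sigma<T\}$, we obtain
$$\tfrac14\,\mathbb E_\sigma\int_\sigma^TAD|u|^2\,ds\le-U_\sigma\le C(T-\sigma)^2Y_\sigma^2. \tag{5.6}$$
The last inequality uses (5.5).

In particular $U\le0$. By (5.2), the variable $\xi=(1-R_t)_+/(\eta\tau)$ then satisfies $\mathbb E_t\xi^p\le2^p$ for small $\tau$, and so $\mathbb E_t\xi^2\le4$. Since $\mathbb E_t(H_T/H_t-1)^2=e^\tau-1$, (5.4) gives $\mathbb E_t\xi\ge3/4$. By Cauchy–Schwarz, $\mathbb P_t(\xi\ge1/4)\ge1/16$.

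This improves (5.5) to $D_t\ge c\tau^{p-2}$, that is, $AD\ge c/\tau$. Now (5.6) gives
$$\mathbb E_\sigma\int_\sigma^T|u|^2\le C(T-\sigma)^3Y_\sigma^2,$$
and Lemma 5.3 applies on each interval $[t,T]$.

**Case $t_1<T$.** Here $Y_T=Y_{t_1}\bar R$, where $\bar R$ is nondegenerate lognormal and independent of $\mathcal F_{t_1}$. The functions
$$\psi_1(y)=\mathbb E\gamma(y\bar R),\qquad\psi_2(y)=\mathbb E(1-y\bar R)_+^{p-1}$$
are convex and nonincreasing, with values in $[0,1]$. By (5.2), $3\lambda:=\frac12\psi_2(1)-\psi_1(1)>0$.

Let $\sigma\in[t_0,t_1]$ be a stopping time. Jensen's inequality with the weight $H_{t_1}/H_\sigma$, together with (2.2), gives on $\{Y_\sigma>0\}$
$$\mathbb E_\sigma\psi_i(Y_{t_1}/Y_\sigma)\ge\psi_i(1)-\mathbb E_\sigma|H_{t_1}/H_\sigma-1|\ge\psi_i(1)-C\sqrt\delta .$$
Hence $n_\sigma\ge\psi_1(1)-C\sqrt\delta$ and $D_\sigma\ge m_\sigma\geq\psi_2(1)-C\sqrt\delta$.

Take $A=1$ and $\Gamma(t)=\psi_1(1)+(\eta+1/\lambda)(t_1-t)$. For small $\delta$ we have $\Gamma\le1$ and $\frac12D-\Gamma\ge2\lambda$. So (5.3) is at least
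$$2\lambda|u|^2-2Y|u|+Y^2/\lambda\ge\lambda|u|^2.$$
Since $U_{t_1}=0$, we get
$$\lambda\,\mathbb E_\sigma\int_\sigma^{t_1}|u|^2\le-U_\sigma\le C\sqrt\delta\,Y_\sigma^2.$$
Apply Lemma 5.3. ∎

### 5.3 Comparison with the proportional equilibrium

Keep the setting of Lemma 5.4, with $t_0>\max(0,T-\tau^*)$. On $\{Y_{t_0}=0\}$ both $u$ and $Y$ vanish from $t_0$ on, so we work on $\{Y_{t_0}>0\}$. Put
$$\alpha_s=\alpha(T-s),\qquad b_s=a_s-\alpha_s\theta,\qquad\hat a_s=|a_s|+\alpha_s,$$
$$\bar F(s,x)=F\big(x+\ell(T-s),\,v(T-s)\big).$$
By (3.5) and the heat equation for $F$, the process $\bar F(s,x_s-z)$ has drift
$$\Psi_s(z)=\Big(\theta\cdot b_s\,\bar F_x+\tfrac12(|a_s|^2-\alpha_s^2)(\bar F_{xx}-\bar F_x)\Big)(s,x_s-z).$$
Note that $\big||a|^2-\alpha^2\big|\le|b|\hat a$.

For an interval $I$ of length $\lambda$, or for $I=\mathbb R$ and $\lambda=1$, define
$$\|\psi\|_I^2=\int_I\big(\lambda^{-1}|\psi|^2+\lambda|\psi'|^2\big).$$
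Then $\sup_I|\psi|^2\le2\|\psi\|_I^2$.

**Lemma 5.5.** Assume $\mathbb E\big(\int_{t_0}^T\|\Psi_s\|_{\mathbb R}\,ds\big)^2<\infty$. For $t\ge t_0$ and any $\mathcal F_t$-measurable interval $I$,
$$\mathbb E_t\int_t^T\mathbf 1_{x_s\in I}\,\bar F_x(s,0)^2|b_s|^2\,ds\le4(1+T)\,\mathbb E_t\Big(\int_t^T\|\Psi_s\|_I\,ds\Big)^2 .$$

*Proof.* Let $\zeta$ be the martingale integrand of the $H^1(\mathbb R)$-valued variable $\int_t^T\Psi_s\,ds$. Let $\Delta_s=\mathbb E_s\int_s^T\Psi$. Since $\bar F(T,\cdot)=f$ and $\bar F_x$ is bounded, Itô's formula gives
$$M_s(z)=\bar F(s,x_s-z)+\Delta_s(z),\qquad Z_s(z)=\bar F_x(s,x_s-z)\,a_s+\zeta_s(z).$$
Insert these in Lemma 5.1 and use $\bar F(s,0)+\alpha_s\bar F_x(s,0)=0$. The result is
$$\bar F_x(s,0)\,b_s=-\zeta_s(x_s)-\theta\Delta_s(x_s).$$
When $x_s\in I$, the square of the right side is at most $4(\|\zeta_s\|_I^2+\|\Delta_s\|_I^2)$. Both $\mathbb E_t\int_t^T\|\zeta_s\|_I^2ds$ and $\mathbb E_t\|\Delta_s\|_I^2$ are at most $\mathbb E_t(\int_t^T\|\Psi\|_I)^2$, by the Itô isometry and Jensen's inequality respectively. ∎

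**Proposition 5.6.** If $u$ is linear from $t_1>0$, then it is linear from $t_1-\delta$ for some $\delta>0$.

*Proof.* All constants below are independent of small $\delta$. The function $f'$ is square integrable and of bounded variation. Hence, for bounded $v>0$,
$$\|F_\ell(\cdot,v)\|_{L^2}\le C,\qquad\|F_{\ell\ell}(\cdot,v)\|_{L^2}\le Cv^{-1/4},\qquad\|F_{\ell\ell\ell}(\cdot,v)\|_{L^2}\le Cv^{-3/4}. \tag{5.7}$$

**Case $t_1<T$.** We have $\Psi=0$ after $t_1$. On $[t_0,t_1]$ the variance $v(T-s)$ is bounded away from $0$ and $\infty$. So there
$$\|\Psi_s\|_{\mathbb R}\le C|b_s|(1+|a_s|),\qquad|\bar F_x(s,0)|\ge c.$$
Let $\beta$ be the least constant with $\mathbb E_t\int_t^{t_1}|b|^2\le\beta^2$ for all $t\in[t_0,t_1]$. It is finite by Lemma 5.4.

Cauchy–Schwarz and Lemma 5.4 give $\mathbb E_t\int_t^{t_1}\|\Psi\|_{\mathbb R}\le C\beta\delta^{1/4}$. By (5.1) and Lemma 5.5 with $I=\mathbb R$, we get $\beta^2\le C\sqrt\delta\,\beta^2$. Thus $\beta=0$ for small $\delta$.

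**Case $t_1=T$.** Let $\beta$ be the least constant with
$$\mathbb E_t\int_t^T|b|^2\le\beta^2(T-t)^3\qquad\text{for all }t\in[t_0,T).$$
It is finite by Lemma 5.4 and (3.6). The process $\hat a$ satisfies the same bound with $C$ in place of $\beta^2$. Fix $t$ and write $\tau=T-t$.

*A global bound.* By (5.7), (3.6) and $\hat a_s\ge c(T-s)$,
$$\|\Psi_s\|_{\mathbb R}\le C(T-s)^{-9/4}|b_s|\hat a_s.$$
Split $[t,T)$ at the points $T-2^{-j}\tau$ and use Cauchy–Schwarz on each piece. For every stopping time $\sigma\ge t$ this gives
$$\mathbb E_\sigma\int_\sigma^T\|\Psi_s\|_{\mathbb R}\,ds\le C\beta\sum_{j\ge0}(2^{-j}\tau)^{3/4}\le C\beta\tau^{3/4}. \tag{5.8}$$
By (5.1), Lemma 5.5 is applicable.

*Localisation.* Put
$$\hat x_s=x_s-x_t+\eta(s-t)=\int_t^s\big(a\cdot\theta-\tfrac12|a|^2\big)ds'+\int_t^sa\cdot dW.$$
Let $\sigma$ be the first time at which $|\hat x_s|=\eta\tau/8$, capped at $T$. Lemma 5.4, (5.1) and the Burkholder–Davis–Gundy inequality give $\mathbb E_t\sup|\hat x|^{2j}\le C_j\tau^{3j}$ for every $j$. Taking $j\ge2p$, we obtain
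$$\mathbb P_t(\sigma<T)\le C\tau^{2p}. \tag{5.9}$$

Choose $I=[x_t-\frac58\eta\tau,\ x_t+\frac18\eta\tau]$. Then $x_s\in I$ for $t\le s\le\sigma\wedge(t+\tau/2)$. For all $s<\sigma$ and $z\in I$, (3.6) gives, for small $\tau$,
$$x_s-z+\ell(T-s)=(x_t-z)+\hat x_s-\eta\tau+O(\tau^2)\in[-2\eta\tau,-\eta\tau/8].$$

For $\ell$ in this last interval and $0<v\le C\tau^3$, we claim that
$$|\partial_\ell^jF(\ell,v)|\le C\tau^{p-1-j}\qquad(j=1,2,3).$$
To see this, split $f$ with a smooth cutoff at scale $\tau$ that equals one on $[-3\eta\tau,-\eta\tau/16]$ and is supported in $[-4\eta\tau,-\eta\tau/32]$. The $j$-th derivative of the cut-off part is $O(\tau^{p-1-j})$. The remaining part is bounded and vanishes within distance $\eta\tau/16$ of $\ell$. It contributes at most $Cv^{-j/2}e^{-c\tau^2/v}$, which is smaller than any power of $\tau$. This proves the claim.

It follows that, for $s<\sigma$,
$$\|\Psi_s\|_I\le C\tau^{p-2}|b_s|(1+\hat a_s/\tau).$$
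From any stopping time in $[t,T]$, the conditional expectation of the remaining integral of the right side is at most $C\beta\tau^p$. By (5.1),
$$\mathbb E_t\Big(\int_t^\sigma\|\Psi\|_I\Big)^2\le C\beta^2\tau^{2p}.$$
After $\sigma$ we use $\|\Psi\|_I\le C\tau^{-1/2}\|\Psi\|_{\mathbb R}$. Then (5.8), (5.1) and (5.9) give
$$\mathbb E_t\Big(\int_\sigma^T\|\Psi\|_I\Big)^2\le C\beta^2\,\mathbb P_t(\sigma<T)\le C\beta^2\tau^{2p}.$$

*Contraction.* By (3.6), the variable $\ell(T-s)+\sqrt{v(T-s)}\,\mathcal N$ lies in $[-2\eta(T-s),-\eta(T-s)/2]$ with probability at least $1/2$. Since $f'\le0$, this gives $|\bar F_x(s,0)|\ge c\tau^{p-2}$ for $s\in[t,t+\tau/2]$. Lemma 5.5 now yields
$$\mathbb E_t\int_t^{\sigma\wedge(t+\tau/2)}|b|^2\le C\beta^2\tau^4 .$$
The rest of $[t,T]$ contributes at most $\beta^2(\tau/2)^3+\beta^2\tau^3\,\mathbb P_t(\sigma<T)$. Altogether,
$$\mathbb E_t\int_t^T|b|^2\le\big(\tfrac18+C\delta\big)\beta^2\tau^3\qquad\text{for all }t\in[t_0,T).$$
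For small $\delta$, minimality of $\beta$ forces $\beta=0$. ∎

### 5.4 Conditions for obtaining an equilibrium

**Theorem 5.7.** Let $p\ge2$, $\mu>r$ and $X_0>0$. If $T<T^*$, the control (3.8) is the only solvent equilibrium. If $T\ge T^*$, there is no solvent equilibrium.

*Proof.* Let $u$ be a solvent equilibrium, and let $t_*$ be the infimum of the times from which it is linear. If $t_*>\max(0,T-\tau^*)$, then $u$ is linear from $t_*$, and Proposition 5.6 gives a contradiction. Hence $t_*=\max(0,T-\tau^*)$.

For $T<\tau^*$ this says that $u=u^*$, and $u^*$ is an equilibrium by Theorem 3.4.

Let $T\ge\tau^*$. For $t>t_*$ we have $Y_T=Y_t\bar R_t$, where $\log\bar R_t$ is Gaussian with mean $\ell(T-t)$ and variance $v(T-t)$. By Proposition 3.3, $\bar R_t\to0$ in probability as $t\downarrow t_*$. Since $\sup_tY_t<\infty$ a.s., it follows that $Y_T=0$ a.s. This contradicts (2.2). ∎

For $p\ge2$, Corollary 4.2 therefore holds with "solvent" in place of "proportional".

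**Remark 5.8.** The obstruction is not that the target is out of reach. For $\eta<1/2$, the growth-optimal control $u=\theta Y$ misses the time-zero target with probability at most $\exp(-(\frac12-\eta)^2|\theta|^2T/2)$. In contrast, by Proposition 3.3, the initial equilibrium leverage tends to infinity as $T\uparrow T^*$, and the equilibrium terminal wealth tends to zero in probability.

## 6 Conclusion

With a quadratic loss, the unconstrained moving-target family of [9] has an equilibrium on every horizon. With a downside power loss and constant coefficients, it has one on every horizon only if $\mu\le r$. For $\mu>r$ the exact range is $T<T^*$, and as the premium vanishes the order $p$ enters the asymptotics of $T^*$ only through the constant $C_p$. These statements hold among all solvent controls for $p\ge2$, and among proportional controls for $1\le p<2$.

Two questions remain open. The first is whether Theorem 5.7 holds for $1\le p<2$. The second is whether allowing negative wealth creates further equilibria, possibly beyond $T^*$.
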